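\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\mW}{\mathbf W}
\newcommand{\VC}{\mathsf{VC}_\sigma}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\VPS}{\mathsf{VPSPACE}}

\title{A trichotomy for the VC dimension of Graph Neural Networks\\ with Pfaffian activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known bounds on the VC dimension of Graph Neural Networks (GNNs) are logarithmic in the number $N$ of nodes for piecewise polynomial activation functions, but quadratic for Pfaffian ones, such as the sigmoid, the hyperbolic tangent and the arctangent. We show that the dividing line, among Pfaffian activations, is whether the activation is a rational function. For GNNs whose aggregation and readout maps are polynomials of degree $\beta$, we prove a trichotomy. With the other hyperparameters fixed and $\beta$ at least quadratic in $N$, the largest VC dimension is $\Theta(\log\beta)$ for rational activations, $\Theta(N+\log\beta)$ for the other algebraic ones, and $\Omega(N\log\beta)$ for transcendental ones. For large $\beta$, the last bound matches the general upper bound of D'Inverno, Bianchini and Scarselli, simultaneously in the number of parameters, the depth, the width and the graph size. For the basic GNN with affine layers, we prove a reduction that holds for every non--rational Pfaffian activation, already with width two and weights in $[-1,1]$: a VC bound that is polynomial in the number of parameters and subpolynomial in $N$ would imply that $\mathsf{VP}\neq\mathsf{VNP}$ or $\mathsf{PSPACE}\not\subseteq\mathsf{P}/\mathrm{poly}$.
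\end{abstract}

\section{Introduction}

The \textit{Vapnik--Chervonenkis (VC) dimension} of a family of classifiers determines how many examples are needed before the training error is a reliable estimate of the test error, whatever the data distribution \cite{VC}. For feedforward networks it is usually studied as a function of the number of weights. Graph Neural Networks (GNNs) raise a further question. They reuse the same weights at every node, so a small model carries out an arbitrarily large computation on a large graph. How much capacity does it gain in this way?

For piecewise polynomial activation functions, the gain is at most logarithmic in the number $N$ of nodes \cite{Morris}. For the smooth activations in common use, the known bounds are exponentially larger. D'Inverno, Bianchini and Scarselli \cite{DBS} treat all GNNs whose components are \textit{Pfaffian functions}, a class that contains $\mathsf{tanh}$, $\mathsf{logsig}$ and $\mathsf{atan}$. With $p$ parameters, $L$ layers of width $d$, and components of degree $\beta$, their bound has the form
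\begin{equation}\label{eq:dbs}
O\bigl(p^2H^2+pH\log\beta\bigr),\qquad H=LNd .
\end{equation}
They attribute the difference to the weakness of the available mathematical tools, and list lower bounds as their first open problem. It is natural to hope that a better argument would give a logarithmic bound for Pfaffian activations too.

We show that, in the generality of \eqref{eq:dbs}, no such argument exists, and we identify the activations responsible. The contributions are the following.
\begin{itemize}
\item We prove a lower bound for every analytic activation, in terms of its degree as an algebraic function (Theorem \ref{th:lower}). For every activation that is not a rational function, one parameter and one layer give VC dimension $\Omega(N)$, with a polynomial readout of degree $O(N)$.
\item We obtain a trichotomy between rational, algebraic and transcendental activations (Theorem \ref{th:tri}). The first two cases are determined up to constant factors. In the third, the term $pH\log\beta$ of \eqref{eq:dbs} is necessary, and the whole bound is optimal when $\log\beta\geq pH$.
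\item These lower bounds use aggregation or readout maps of high degree. For the basic GNN, whose layers are affine, we show that the input graph can take over the evaluation of these maps, provided that they have small arithmetic circuits (Theorem \ref{th:reduction}). Hence a logarithmic bound for even one non--rational Pfaffian activation would settle a major open problem in complexity theory (Corollary \ref{cor:barrier}). For rational activations the logarithmic bound holds.
\end{itemize}
For the basic GNN we do not prove an unconditional polynomial lower bound: the result there is a reduction.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} states the results, and Section \ref{sec:example} illustrates them with an example that can be checked by hand. Section \ref{sec:discussion} lists what remains open. The proofs are in Appendix \ref{app}.

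\section{Related Work}\label{sec:related}

\paragraph{Generalization bounds for GNNs ---}
The VC dimension of the original, recurrent GNN model was bounded in \cite{STH}. Message passing GNNs were treated in \cite{Morris} for piecewise polynomial activations and in \cite{DBS} for Pfaffian ones. Both papers also give bounds in terms of Weisfeiler--Lehman (1--WL) colors. On graphs of unbounded size, the VC dimension can be infinite even with one--dimensional features \cite{DG}. Our concern is the rate at which it diverges. Other approaches to generalization are surveyed in \cite{Survey}.

\paragraph{VC dimension ---}
Upper bounds for rational computations follow from Warren's theorem \cite{Warren,GJ}, and our bound for algebraic activations is a variant of that argument. The Pfaffian method is due to Karpinski and Macintyre \cite{KM}. Lower bounds are typically proved by storing many bits in a weight and decoding a block of them in each layer \cite{KS,BMM}. We use the same scheme. What is new is the size of the block, which is at least proportional to the number of units in the layer, rather than to its logarithm.

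\paragraph{Pfaffian functions ---}
The quantitative theory is due to Khovanskii \cite{Kho}; see \cite{GV} for a survey, and \cite{Sharp} for the sharpness of his bound in individual parameters. Producing many zeros by counting dimensions is classical. Our ingredient is Lemma \ref{lem:indep}, which supplies enough independent functions from the dilations of one arbitrary non--rational function.

\paragraph{Zeros and circuit lower bounds ---}
The idea that a bound on the number of zeros implies a circuit lower bound goes back to Shub and Smale \cite{SS}. For real zeros it is the basis of Koiran's real $\tau$--conjecture \cite{Koiran}, which concerns sparse polynomials and for which a counterexample was recently given \cite{Frijio}. We use neither the conjecture nor the counterexample: with bounded weights, or with $\mathsf{atan}$, monomials of huge degree on a long interval are not available as gates. Instead, we obtain the relevant polynomial by solving an exponentially large linear system. This follows Heintz and Schnorr \cite{HS}, and the observation of Chatterjee and Tengse \cite{CT} that annihilating polynomials found in this way lie in the class $\VPS$ of \cite{KP}. The approximate product gate in Lemma \ref{lem:sim} is that of \cite{LTR}.

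\section{Notation and basic concepts}\label{sec:notation}

Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$.

\paragraph{Graphs ---}
Graphs are simple and undirected, and have at most $N$ nodes. Each node $v$ has an attribute $\bx_v\in\R^q$, and $\mathsf{ne}(v)$ is its set of neighbors.

\paragraph{Graph Neural Networks ---}
Let $\sigma:\R\to\R$ be an activation function, applied componentwise. The \textit{basic GNN} with $L$ layers and width $d$ starts from $\bh_v^{(0)}=\bx_v$ and computes
\begin{equation}\label{eq:basic}
\bh_v^{(t)}=\sigma\Bigl(\mW^{(t)}_{\rm comb}\bh_v^{(t-1)}+\mW^{(t)}_{\rm agg}\sum_{u\in\mathsf{ne}(v)}\bh_u^{(t-1)}+\mathbf b^{(t)}\Bigr)\in\R^d,
\qquad o=\sum_v\mathbf w\bh_v^{(L)}+b .
\end{equation}
A \textit{polynomial GNN of degree $\beta$}, with parameters $\bt\in\R^p$, computes
\begin{equation}\label{eq:poly}
\bh_v^{(t)}=\sigma\Bigl(\mathsf P^{(t)}\bigl(\bt,\bar\bh_v^{(t-1)},\lms\bar\bh_u^{(t-1)}\mid u\in\mathsf{ne}(v)\rms\bigr)\Bigr)\in\R^d,
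\qquad o=\mathsf R\bigl(\bt,\lms\bar\bh_v^{(L)}\rms\bigr).
\end{equation}
Here $\bar\bh_v^{(0)}=\bx_v$ and $\bar\bh_v^{(t)}=(\bx_v,\bh_v^{(t)})$. For each size of the multiset, $\mathsf P^{(t)}$ and $\mathsf R$ are polynomial maps of degree at most $\beta$, symmetric in the elements of the multiset. Their coefficients belong to the architecture, and only $\bt$ is learned. The basic GNN is a polynomial GNN of degree $2$. In turn, once the attributes are copied into the hidden features, \eqref{eq:poly} is an instance of the general Pfaffian model of \cite[Theorem 1]{DBS}.

A \textit{unit} is one evaluation of $\sigma$. There are at most $n=Nd$ units per layer, and at most $H=Ln$ in total.

\paragraph{VC dimension ---}
A GNN labels a graph as positive when $o>0$. It \textit{shatters} a set of graphs if every labeling of the set is obtained for some value of the parameters. Its VC dimension is the largest size of a shattered set. We write $\VC=\VC(p,L,d,N,\beta)$ for the largest VC dimension of a polynomial GNN with these hyperparameters, the attribute dimension being arbitrary. Thus $\VC$ is the best possible bound in terms of these quantities.

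\paragraph{Pfaffian functions ---}
Analytic functions $\varphi_1,\dots,\varphi_\ell$ on $\R^k$ form a \textit{Pfaffian chain} of order $\ell$ and degree $\alpha$ if each partial derivative of $\varphi_j$ is a polynomial of degree at most $\alpha$ in the variables and in $\varphi_1,\dots,\varphi_j$. A polynomial of degree at most $\beta$ in the variables and the chain is a \textit{Pfaffian function of format} $(\alpha,\beta,\ell)$. A Pfaffian activation is a nonconstant Pfaffian function on $\R$, and its format is denoted by $(\alpha_\sigma,\beta_\sigma,\ell_\sigma)$.

For an analytic $\sigma$, let $\delta\in\{1,2,\dots,\infty\}$ be its degree over the field $\R(z)$. We call $\sigma$ \textit{rational} if $\delta=1$, \textit{algebraic} if $\delta<\infty$, and \textit{transcendental} if $\delta=\infty$. For example, $z/(1+z^2)$ is rational and $z/\sqrt{1+z^2}$ has $\delta=2$. The functions $\mathsf{tanh}$, $\mathsf{logsig}$, $\mathsf{atan}$, softplus, SiLU and GELU are transcendental. All of these are Pfaffian.

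\paragraph{Arithmetic circuits ---}
Circuits use $+,-,\times$ and arbitrary real constants. The class $\mathsf{VP}_{\rm nb}$ consists of the families of polynomials that have circuits of polynomial size, and $\mathsf{VP}$ and $\mathsf{VNP}$ are Valiant's classes over $\R$. A family of integer polynomials is in $\mathsf{Uniform}\ \VPS^0$ if it has polynomially many variables, its degrees and coefficient lengths are at most $2^{\mathrm{poly}}$, and the bits of its coefficients are computable in polynomial space. Substituting real constants for some of the variables gives a family in $\VPS$ \cite{KP}.

\section{Theoretical results}\label{sec:main}

Unless stated otherwise, implied constants depend only on $\sigma$.

\subsection{Bounds based on the network hyperparameters}

The first result is the general lower bound.

\begin{theorem}\label{th:lower}
Let $\sigma$ be a nonconstant analytic function of degree $\delta$, let $\beta\geq6$, and put $D=\lfloor(\beta-2)/4\rfloor$. Let $M$ be the larger of $D+1$ and the number of monomials in $n=Nd$ variables that have total degree at most $D$ and degree less than $\delta$ in each variable. Then
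\[
\VC(p,L,d,N,\beta)\ \geq\ pL\,\lfloor\log(M-1)\rfloor .
\]
In particular, if $\sigma$ is not rational and $6\leq\beta\leq Nd$, then $\VC=\Omega\bigl(pL\beta\log(4Nd/\beta)\bigr)$.
\end{theorem}

It should be compared with the following upper bounds. The second one is \eqref{eq:dbs}, whose short derivation we include for completeness.

\begin{theorem}\label{th:upper}
Let $\beta\geq2$. If $\sigma$ is analytic and algebraic, then
\[
\VC=O\bigl(pH\log\delta+pL\log(\beta Nd)\bigr).
\]
If $\sigma$ is Pfaffian, then $\VC=O(p^2H^2+pH\log\beta)$.
\end{theorem}

Together, they give our main result.

\begin{theorem}\label{th:tri}
Let $\sigma$ be a Pfaffian activation, $Nd\geq2$ and $\beta\geq(4Nd)^2$.
\begin{enumerate}
\item If $\sigma$ is rational, then $\VC=\Theta(pL\log\beta)$.
\item If $\sigma$ is algebraic but not rational, then $\VC=\Theta(pH+pL\log\beta)$.
\item If $\sigma$ is transcendental, then $\VC=\Omega(pH\log\beta)$. If moreover $\log\beta\geq pH$, then $\VC=\Theta(pH\log\beta)$.
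\end{enumerate}
\end{theorem}

Fix $p$, $L$ and $d$, and take $\beta=(4Nd)^2$. The three cases then give
\[
\Theta(\log N),\qquad \Theta(N),\qquad \Omega(N\log N).
\]
Thus, with all hyperparameters unchanged, replacing $z/(1+z^2)$ by $\mathsf{tanh}$ or $\mathsf{atan}$ increases the worst--case sample complexity exponentially. At $\beta=2^{pH}$, the third case gives $\Theta(p^2L^2N^2d^2)$, which is the leading term of the bound in \cite{DBS}. Two scalar attributes suffice for this (see Appendix \ref{app:tri}). Table \ref{tab} summarizes the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}\hline
\textbf{Activation function}&\textbf{Bound}&\textbf{References}\\\hline\hline
\multicolumn{3}{|c|}{Polynomial GNNs, $\beta\geq(4Nd)^2$}\\\hline
Pfaffian&$O(p^2H^2+pH\log\beta)$&\cite{KM,DBS}\\\hline
Rational&$\Theta(pL\log\beta)$&Theorem \ref{th:tri}\\\hline
Algebraic, not rational&$\Theta(pH+pL\log\beta)$&Theorem \ref{th:tri}\\\hline
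Transcendental&$\Omega(pH\log\beta)$&Theorem \ref{th:tri}\\\hline\hline
\multicolumn{3}{|c|}{Basic GNNs}\\\hline
Piecewise polynomial&$O(\log N)$ for a fixed architecture&\cite{Morris}\\\hline
Pfaffian&$O(p^2H^2)$&\cite{DBS}\\\hline
Rational&$O(pL\log(2Nd))$&Theorem \ref{th:upper}\\\hline
Pfaffian, not rational&$N^{\Omega(1)}$ with $p=O(\log N)$, if $\VPS=\mathsf{VP}_{\rm nb}$&Theorem \ref{th:reduction}\\\hline
\end{tabular}
\caption{Bounds on the VC dimension with $p$ parameters, $L$ layers, width $d$, at most $N$ nodes and degree $\beta$, where $H=LNd$.}\label{tab}
\end{table}

The mechanism is the following. Through their attributes, different nodes see the same weight $s$ at different scales, so one layer computes $n$ dilations $\sigma(z_0+a_is)$. If $\sigma$ is rational, the $2^n$ products of distinct dilations span a space of dimension $O(n)$. For every other $\sigma$, they are linearly independent for suitable scales $a_i$. A polynomial can then take prescribed values at $2^n$ values of $s$, and so read $n$ bits from $s$.

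\subsection{The basic GNN and the number of 1--WL colors}

For the basic GNN with a rational activation, Theorem \ref{th:upper} gives $O(pL\log(2Nd))$. For every other Pfaffian activation, the VC dimension is tied to the circuit complexity of an explicit polynomial.

\begin{theorem}\label{th:reduction}
Let $\sigma$ be a Pfaffian activation that is not rational. There is a family $(F_m)_{m\geq2}$ in $\VPS$, with $F_m$ multilinear in $2m$ variables, that has the following property. Let $S(m)$ be the circuit size of $F_m$. Then the basic GNN with $d=2$ and $q=4$ shatters $m$ graphs with at most $N$ nodes, using only weights and attributes in $[-1,1]$, in each of these cases:
\begin{enumerate}
\item $L=O(\log m)$ and $N=(mS(m))^{O(1)}$;
\item for any fixed integer $r\geq1$, a depth $L=O(r)$ that does not depend on $m$, and $\log N=O_r\bigl(m^{1/r}\log(mS(m))\bigr)$.
\end{enumerate}
\end{theorem}

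\begin{corollary}\label{cor:barrier}
Let $\sigma$ be a Pfaffian activation that is not rational. Consider basic GNNs with $d=2$, $q=4$, and weights and attributes in $[-1,1]$. Suppose that, for some constant $c$, one of the following holds:
\begin{enumerate}
\item for every $\varepsilon>0$, the VC dimension is $O_\varepsilon(p^cN^\varepsilon)$;
\item for every fixed depth $L$, the VC dimension is $O_L(\log^cN)$.
\end{enumerate}
Then $\VPS\neq\mathsf{VP}_{\rm nb}$. In particular, $\mathsf{VP}\neq\mathsf{VNP}$ or $\mathsf{PSPACE}\not\subseteq\mathsf P/\mathrm{poly}$. The bound $O(pL\log(2Nd))$ of the rational case would even give $S(m)\geq2^{\Omega(m/\log^2m)}$.
\end{corollary}

Each round of the 1--WL test produces at most $N$ colors in a graph. A bound in terms of the number of colors therefore implies one in terms of $N$, and Corollary \ref{cor:barrier} also holds with colors in place of nodes. So the same obstacle prevents replacing the quadratic dependence on colors in \cite[Theorem 4]{DBS} by the logarithmic dependence of \cite{Morris}.

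\section{An explicit example}\label{sec:example}

Readouts of degree $N$ arise whenever a GNN outputs a probability for each node, and its prediction is the expected score of a random subset of nodes. For $\mathsf{logsig}$, this setting gives a closed--form example of linear growth.

Let node $v\in[N]$ have attribute $2^{v-1}$ and feature $h_v=\mathsf{logsig}(2^{v-1}\theta)$, where $\theta$ is the only parameter. Select each node independently with probability $h_v$, and let $J$ be the sum of the selected attributes. Then $\Pr[J=j]$ is proportional to $e^{j\theta}$ for $0\leq j<2^N$. Let $\chi_i(j)=\pm1$ encode the $i$--th bit of $j$. On the $i$--th graph, marked by a second attribute, let the score be $\chi_i(J)e^{-2J^2}$. Its expectation is a multilinear polynomial in $h_1,\dots,h_N$. At $\theta=4j_0$, for an integer $0\le j_0<2^N$, it is a positive multiple of
\[
\sum_{j=0}^{2^N-1}\chi_i(j)\,e^{-2(j-j_0)^2}.
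\]
Since $2\sum_{k\geq1}e^{-2k^2}<1$, its sign is $\chi_i(j_0)$, and the $N$ graphs are shattered. Such quadratic exponents are a standard source of real zeros (see, e.g., \cite{Frijio}). With a rational activation, the same kind of readout is a rational function of $\theta$ of degree $O(N)$, whatever the scores, and shatters only $O(\log N)$ graphs.

This example relies on the addition law of the exponential and on large weights. The general proof needs neither.

\section{Discussion}\label{sec:discussion}

For general message passing with Pfaffian components, the polynomial dependence of the VC dimension on the graph size is real, and it appears exactly when the activation is not rational. For the basic GNN, the same condition separates the activations with an elementary logarithmic bound from those for which such a bound would imply new circuit lower bounds.

Three limitations should be noted. First, the polynomial maps of Theorem \ref{th:lower} may have exponentially many fixed coefficients, and the true growth rate for the basic GNN remains open. Second, for transcendental activations and $\beta$ polynomial in $N$, our bounds leave a gap between $N\log N$ and $N^2$. Third, the constructions are very ill--conditioned. They concern distribution--free learning with exact arithmetic, and do not conflict with bounds based on norms and margins.

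\appendix
\section{Proof of the main results}\label{app}

\subsection{Notation and results from the literature}

\begin{description}
\item[(R1)] \cite[Theorem 2]{Warren}. Given $m\geq p$ nonzero polynomials on $\R^p$ of degree at most $E$, where $E\geq1$, the set where none of them vanishes has at most $(8eEm/p)^p$ connected components.

\item[(R2)] \cite{KM}, \cite[Theorem 7.6]{AB}. Let $\mathcal F$ be a family of smooth functions of $\bt\in\R^p$, closed under adding constants. Suppose that the common zero set of any $p$ or fewer members has at most $B$ connected components. If the conditions $g_1(\bt)>0,\dots,g_m(\bt)>0$, with $g_i\in\mathcal F$, take all $2^m$ combinations of truth values, then $m=O(\log B+p)$.

\item[(R3)] \cite[Corollary 3.3]{GV}. Let $B$ be the number of connected components of the common zero set of Pfaffian functions on $\R^p$ with a common chain and format $(\alpha,\beta,\ell)$. Then $\log B=O\bigl(\ell^2+(\ell+p)\log(p(\alpha+\beta))\bigr)$.

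\item[(R4)] \cite{Gab}. A nonzero Pfaffian function of one variable, of format $(\alpha,\beta,\ell)$, vanishes at any point to order at most $2^{\ell(\ell-1)/2}\beta(\alpha+\beta)^\ell$.

\item[(R5)] \cite[Chapter 1]{BG}. Let $\hgt$ be the absolute logarithmic projective height over the algebraic closure of the function field $\R(\bt)$, and put $\hgt(y)=\hgt(1:y)$. It is nonnegative and invariant under conjugation. Since all places are non--archimedean, the following hold without error terms.
\begin{enumerate}
\item[(a)] The height of a tuple of coprime polynomials in $\bt$ is their largest degree.
\item[(b)] For tuples $x,x'$, we have $\hgt(1:x:x')\leq\hgt(1:x)+\hgt(1:x')$.
\item[(c)] If real polynomials $P_0,\dots,P_e$ of degree at most $c$ do not all vanish at $x$, then $\hgt(P_0(x):\dots:P_e(x))\leq c\,\hgt(1:x)$.
\item[(d)] The height of the coefficient vector of a nonzero univariate polynomial is the sum of the heights of its roots (Gauss's lemma).
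\end{enumerate}

\item[(R6)] \cite{VSBR}. A polynomial of degree at most $m$, where $m\ge2$, that has a circuit of size $S$ also has one of size $(mS)^{O(1)}$ and depth $O(\log m)$, with binary products and unbounded linear combinations. It is therefore a composition of $O(\log m)$ maps of degree at most $2$ between spaces of dimension $(mS)^{O(1)}$.

\item[(R7)] \cite[Propositions 1 and 3]{KP}. The class $\mathsf{Uniform}\ \VPS^0$ consists of the families computed by $\mathsf{PSPACE}$--uniform constant--free circuits of polynomial depth. If $\mathsf{VP}=\mathsf{VNP}$ and $\mathsf{PSPACE}\subseteq\mathsf P/\mathrm{poly}$, then $\VPS=\mathsf{VP}_{\rm nb}$.
\end{description}

\subsection{Independence of dilations}

\begin{lemma}\label{lem:indep}
Let $f$ be analytic on $\R$, and suppose that $1,f,\dots,f^r$ are linearly independent over $\R(z)$. For every $n$ there are $a_1,\dots,a_n\in(0,1]$ such that the $(r+1)^n$ functions
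\[
s\mapsto\prod_{i=1}^nf(a_is)^{\mu_i},\qquad 0\leq\mu_i\leq r,
\]
are linearly independent over $\R$.
\end{lemma}

\begin{proof}
By induction on $n$, it suffices to prove the following. If $g_1,\dots,g_M$ are linearly independent analytic functions on $\R$, then, for all but finitely many $a$, so are the functions $g_i(s)f(as)^j$, with $i\in[M]$ and $0\leq j\leq r$.

The coefficient of $s^k$ in the Taylor series of $g_i(s)f(as)^j$ at $0$ is a \emph{polynomial} in $a$. Arrange these polynomials in a matrix with rows $k\geq0$ and columns $(i,j)$. If the columns are independent over $\R(a)$, some maximal minor is a nonzero polynomial, and the claim holds for every $a$ that is not one of its roots.

Otherwise there are polynomials $c_{ij}(a)$, not all zero, that give a relation among the columns. By analyticity in $s$,
\begin{equation}\label{eq:relation}
\sum_{j=0}^r\Bigl(\sum_{i=1}^Mc_{ij}(a)g_i(s)\Bigr)f(as)^j=0\qquad\text{for all }a,s\in\R .
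\end{equation}
Choose $j$ and $a_0$ such that some $c_{ij}(a_0)$ is nonzero. The analytic function $\sum_ic_{ij}(a_0)g_i$ is not identically zero, so it is nonzero at some $s_0\neq0$. Setting $s=s_0$ and $a=z/s_0$ in \eqref{eq:relation} gives a nontrivial relation among $1,f(z),\dots,f(z)^r$ with coefficients in $\R[z]$. This is a contradiction.
\end{proof}

From now on we fix $z_0\in[0,1]$ with $\sigma'(z_0)\neq0$. If $\sigma$ is not a polynomial, we also require $\sigma^{(k)}(z_0)\neq0$ for all $k\geq1$, which excludes only countably many points. We put
\[
f(z)=\sigma(z_0+z)-\sigma(z_0),\qquad \by(s)=\bigl(f(a_1s),\dots,f(a_ns)\bigr).
\]
The function $f$ has the same degree $\delta$ as $\sigma$.

\subsection{Proof of Theorem \ref{th:lower}}

\subsubsection*{Decoding one block}
Choose the $a_i$ by Lemma \ref{lem:indep}, with $r=\min(\delta-1,D)$. The powers of the nonconstant function $f(a_1s)$ are also independent. Hence the functions $Q(\by(s))$, with $\deg Q\leq D$, form a space of dimension at least $M$. They are analytic, so restricting them to $(0,1)$ preserves the dimension. There are therefore $M$ points of $(0,1)$ at which their values can be prescribed freely.

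Let $b=\lfloor\log(M-1)\rfloor$. Call $2^b$ of these points $\xi_\chi$, for $\chi\in\{\pm1\}^b$, and let $\xi_*$ be another one. Choose polynomials $B_1,\dots,B_b,Q$ of degree at most $D$ such that
\[
B_i(\by(\xi_\chi))=\chi_i,\qquad Q(\by(\xi_\chi))=0,\qquad Q(\by(\xi_*))=1 .
\]
Let $I_\chi\subset[0,1]$ be an interval around $\xi_\chi$ on which each $B_i\circ\by$ has sign $\chi_i$. The analytic function $Q\circ\by$ has a zero in $I_\chi$, but does not vanish identically there. So, for a large constant $K$, the polynomial $T=KQ^2$ satisfies $T(\by(I_\chi))\supseteq[0,1]$ for all $\chi$. Given any $\chi^1,\dots,\chi^L\in\{\pm1\}^b$, we can thus choose $s_L,s_{L-1},\dots,s_1$, in this order, with
\begin{equation}\label{eq:orbit}
s_t\in I_{\chi^t}\quad(t\leq L),\qquad T(\by(s_t))=s_{t+1}\quad(t<L).
\end{equation}

\subsubsection*{The graphs and the architecture}
For $(k,t,i)\in[p]\times[L]\times[b]$, let $G_{k,t,i}$ be the complete graph on $[N]$. The attribute of a node $u$ consists of the one--hot code $(e_1(u),\dots,e_N(u))$ of $u$ and the one--hot code of $(k,t,i)$.

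Identify $[n]$ with the set of pairs $\nu=(v,j)\in[N]\times[d]$, and define $Y^{(l)}\in\R^n$ by
\[
Y^{(l)}_{(v,j)}=\sum_ue_v(u)\bigl(h^{(l)}_{u,j}-\sigma(z_0)\bigr).
\]
On $G_{k,t,i}$ this equals $h^{(l)}_{v,j}-\sigma(z_0)$. It is a symmetric polynomial of degree $2$, and it is available to the readout and, since the graph is complete, to every node.

On $G_{k,t,i}$, let the argument of $\sigma$ at unit $\nu$ of layer $l$ be $z_0$ plus
\begin{equation}\label{eq:cases}
\begin{cases}
a_\nu\theta_k&\text{if }l=1,\\
a_\nu T(Y^{(l-1)})&\text{if }1<l\leq t,\\
\lambda B_i(Y^{(l-1)})&\text{if }l=t+1,\\
Y^{(l-1)}_1/f'(0)&\text{if }l>t+1,
\end{cases}
\end{equation}
where $\lambda>0$ is a small constant. Let the output be \eqref{eq:cases} with $l=L+1$, which falls under one of the last two cases.

At node $v$, the number $a_{(v,j)}=\sum_wa_{(w,j)}e_w(v)$ is linear in the attribute. To obtain a single architecture for all the graphs, multiply \eqref{eq:cases} by the attribute coordinate that indicates $(k,t,i)$, and sum over $(k,t,i)$. The resulting maps have degree at most $4D+2\leq\beta$.

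\subsubsection*{Shattering}
Let a labeling of the graphs by signs be given. For each $k$, let $\chi^t_i$ be the label of $G_{k,t,i}$, choose $s_1,\dots,s_L$ as in \eqref{eq:orbit}, and set $\theta_k=s_1$. On $G_{k,t,i}$ we have $Y^{(l)}=\by(s_l)$ for $l\leq t$. The output is obtained from $\lambda B_i(\by(s_t))$ by applying the map $f/f'(0)$ exactly $L-t$ times. This map fixes $0$ and has derivative $1$ there, and $B_i\circ\by$ is bounded on $[0,1]$. So, for a sufficiently small $\lambda$ that does not depend on the labeling, the output has sign $\chi^t_i$. The $pLb$ graphs are shattered.

Finally, suppose that $\delta\geq2$ and $6\leq\beta\leq n$. Then $\beta/9\leq D\leq\beta/4$ and $M-1\geq\binom nD\geq(4n/\beta)^D$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{th:upper}}

For a fixed graph, all the features and the output $o$ are analytic functions of $\bt\in\R^p$.

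\subsubsection*{Algebraic activations}
We work in the fraction field of the ring of analytic functions on $\R^p$. Let $Q(z,\sigma(z))=0$, where $Q$ has degree $\delta$ in its second variable and at most $c\geq1$ in its first. Consider a unit with argument $z(\bt)$. If $z$ is constant, so is $\sigma(z)$. Otherwise, $\sigma(z)$ is a root of the nonzero polynomial $Q(z,\cdot)$. In both cases, adjoining $\sigma(z)$ to a field that contains $z$ has degree at most $\delta$, and $\hgt(\sigma(z))\leq c\,\hgt(z)$ by (R5c) and (R5d). It follows that $o$ has degree at most $\delta^H$ over $\R(\bt)$.

Let $u_t$ be the height of the tuple formed by $1$, the parameters and all the features of layer $t$, with $u_0=1$. By (R5), $u_t\leq1+nc\beta u_{t-1}\leq2nc\beta u_{t-1}$. Hence $\hgt(o-\varepsilon)\leq(2nc\beta)^{L+1}$ for every real $\varepsilon$.

Suppose that $o-\varepsilon$ is not identically zero, and write its minimal polynomial with coprime coefficients in $\R[\bt]$. The constant coefficient $A(\bt)$ is a nonzero polynomial that vanishes wherever $o=\varepsilon$. By (R5a) and (R5d), its degree is at most
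\[
E=\delta^H(2nc\beta)^{L+1}.
\]

Now let $m\geq p$ graphs, with outputs $o_1,\dots,o_m$, be shattered by $2^m$ parameter vectors. Choose $\varepsilon>0$ smaller than all the positive outputs at these vectors. Then the functions $o_i-\varepsilon$ take each of the $2^m$ strict sign patterns on a nonempty open set. Their signs are constant on every component of $\{A_1\cdots A_m\neq0\}$, which is a dense set. By (R1), $2^m\leq(8eEm/p)^p$, so $m=O(p\log E)$. This is the first bound.

\subsubsection*{Pfaffian activations}
Let $\varphi_1,\dots,\varphi_{\ell_\sigma}$ be the chain of $\sigma$. Going through the units layer by layer, list the argument $z$ of each unit, followed by $\varphi_1(z),\dots,\varphi_{\ell_\sigma}(z)$. By the chain rule, this is a Pfaffian chain in $\bt$, and each layer adds at most $\beta\beta_\sigma+\alpha_\sigma$ to its degree. The output has degree at most $\beta\beta_\sigma$ in $\bt$ and the chain. For $p$ graphs, the concatenated chain has order $O(pH)$ and degree $O(L\beta)$. By (R2) and (R3), the VC dimension is
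\[
O\bigl(p^2H^2+pH\log(pL\beta)\bigr)=O(p^2H^2+pH\log\beta).
\]
This is the second bound. \qed

\subsection{Proof of Theorem \ref{th:tri}}\label{app:tri}

The upper bounds follow from Theorem \ref{th:upper}, since $n\leq\beta$. For the lower bounds, note that $\beta\geq16n^2\geq64$ gives $D\geq\beta/5\geq n$. In Theorem \ref{th:lower} we always have $M>\beta/5$. If $\delta\geq2$, counting multilinear monomials gives $M\geq2^n$. If $\delta=\infty$, counting monomials with all exponents at most $D/n$ gives $M\geq(D/n)^n\geq(\frac45\sqrt\beta)^n$. The three lower bounds follow. \qed

\medskip
When $\sigma$ is transcendental and $\beta=2^{pH}$, the one--hot codes can be replaced by two scalars: the index of the node and the index of the graph. Indeed, the coordinates of the codes are Lagrange polynomials in these indices, of degrees less than $N$ and $pLb$. The architecture then has degree at most $2DN+N+pLb$. Take $D=\lfloor\sqrt\beta\rfloor$, so that $pLb=\Theta(p^2H^2)$. The degree is at most $\beta$ once $pH$ exceeds an absolute constant. The value $\Theta(p^2H^2)$ is thus attained in the model of \cite[Theorem 1]{DBS}, with hidden features of dimension $d+2$.

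\subsection{Proof of Theorem \ref{th:reduction}}

The proof has three steps. We make the decoding polynomials explicit, we show that the basic GNN can evaluate a circuit encoded in its input graph, and we reduce the depth of the circuit.

\subsubsection*{Explicit decoding polynomials}
Apply Lemma \ref{lem:indep} with $r=1$ and $n=m$, so that $\by(s)\in\R^m$.

\begin{lemma}\label{lem:explicit}
There are multilinear polynomials $R_1,\dots,R_m$ in $y_1,\dots,y_m$ such that:
\begin{enumerate}
\item for each $\chi\in\{\pm1\}^m$ there is $\theta\in(0,1]$ with $\chi_iR_i(\by(\theta))>0$ for all $i$;
\item the family $F_m(u,y)=\sum_iu_iR_i(y)$ is in $\VPS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=2^m$ and $\psi_I(s)=\prod_{i\in I}f(a_is)$ for $I\subseteq[m]$. These $M$ functions are independent. By Gaussian elimination on Taylor series, their span has a basis of the form $s^{e_l}+O(s^{e_l+1})$, with $e_1<\dots<e_M$. Every function in the span is Pfaffian of format $(\alpha_\sigma,m\beta_\sigma,m\ell_\sigma)$. By (R4),
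\[
e:=e_1+\dots+e_M\leq K:=2^{Cm^2}
\]
for an integer $C$ that depends only on $\sigma$.

Consider the $M\times M$ matrix $\hat A=(\psi_I(j\varepsilon))$, with rows $j\in[M]$ and columns $I$. The matrix $(j^{e_l})$ is nonsingular, by Descartes' rule of signs. Changing to the basis above therefore gives
\[
\det\hat A=c\,\varepsilon^e+O(\varepsilon^{e+1})\quad\text{as }\varepsilon\to0,\qquad c\neq0 .
\]
Let $A$ be obtained from $\hat A$ by replacing $f$ with its Taylor polynomial $f_K$ of degree $K$. Then $A=\hat A+O(\varepsilon^{K+1})$. Let $A_j(y)$ be $A$ with row $j$ replaced by $(\prod_{i\in I}y_i)_I$. Let $\chi_{ij}=\pm1$ encode the $i$--th bit of $j-1$, and define
\[
R_i(y)=\sum_{j=1}^M\chi_{ij}\det A_j(y).
\]
At $y=\by(j'\varepsilon)$, the new row is row $j'$ of $\hat A$. Hence $\det A_j(y)$ equals $\det\hat A+O(\varepsilon^{K+1})$ if $j=j'$, and $O(\varepsilon^{K+1})$ otherwise. Since $K\geq e$,
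\[
R_i(\by(j'\varepsilon))=\chi_{ij'}\,c\,\varepsilon^e+O(\varepsilon^{e+1}).
\]
Fixing a sufficiently small $\varepsilon\in(0,1/M]$ proves the first claim.

For the second claim, write $\sigma=P(z,\varphi_1,\dots,\varphi_{\ell_\sigma})$ and $\varphi_j'=g_j(z,\varphi_1,\dots,\varphi_j)$. Let $\kappa$ be a fixed finite tuple of indeterminates, consisting of $z$, of $w_1,\dots,w_{\ell_\sigma}$, and of one indeterminate for each coefficient of $P$ and of the $g_j$. On $\mathbb Z[\kappa]$, consider the derivation
\[
\mathcal D=\partial_z+\sum_jg_j(z,w)\,\partial_{w_j}.
\]
There is a real point $\kappa_0$ such that $\sigma^{(k)}(z_0)=(\mathcal D^kP)(\kappa_0)$ for all $k$. Thus $K!f_K(x)$ is the specialization at $\kappa_0$ of the integer polynomial
\[
\sum_{k=1}^K\frac{K!}{k!}(\mathcal D^kP)(\kappa)\,x^k .
\]
Multiply every entry of $A$ by $(K!)^m$. This multiplies each $R_i$ by the same positive constant, and makes $F_m$ a specialization of an integer polynomial in $(u,y,a,\varepsilon,\kappa)$, which has $O(m)$ variables.

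For $k\leq K$, the polynomial $\mathcal D^kP$ has degree $O(K)$ in $O(1)$ variables. Its coefficients are obtained from the $k$--th power of the explicit integer matrix of $\mathcal D$, truncated to monomials of degree $O(K)$. This matrix has order $K^{O(1)}$, so repeated squaring computes its powers in depth $O(\log^2K)$. The factorials, their quotients $K!/k!$, and the remaining sums and products are computed by balanced trees of depth $m^{O(1)}$. Determinants of order $M$ have uniform division--free circuits of depth $O(\log^2M)$ \cite{Berk}. Altogether we obtain constant--free circuits of depth $m^{O(1)}$ whose wiring is computable in space $m^{O(1)}$. The claim follows from (R7).
\end{proof}

\subsubsection*{Evaluating a circuit by message passing}
Let $k\geq3$ be odd. A \textit{$k$--layered circuit} of depth $\Delta\geq1$ has gates in levels $0,\dots,\Delta$, with a single output gate in level $\Delta$. The gates of level $0$ are labeled by variables $y_i$ or by real constants. A gate $g$ of level $t\geq1$ has $k$ disjoint sets $\Gamma_1(g),\dots,\Gamma_k(g)$ of gates of level $t-1$, and computes
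\[
g=\prod_{i=1}^k\ \sum_{g'\in\Gamma_i(g)}g'.
\]

We use the basic GNN with $d=2$, $q=4$, all biases $\mathbf b^{(t)}=(z_0,z_0)$, readout $\mathbf w=(1,-1)$ and $b=0$, and
\begin{gather*}
\mW^{(1)}_{\rm comb}=\begin{pmatrix}\theta&1&0&0\\0&0&\theta&1\end{pmatrix},\qquad \mW^{(1)}_{\rm agg}=0,\\
\mW^{(t)}_{\rm comb}=0,\qquad \mW^{(t)}_{\rm agg}=\eta\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad(t\geq2).
\end{gather*}

\begin{lemma}\label{lem:sim}
Let $R$ be computed by a $k$--layered circuit of depth $\Delta$ with $U$ gates. There is a graph with at most $2^{k+1}U$ nodes, and attributes in $[-1,1]^4$, on which this GNN with $L=\Delta+2$ layers outputs
\[
o=\rho\,C\eta^E\bigl(R(\by(\theta))+O(\eta)\bigr)\qquad\text{as }\eta\to0,\text{ for each fixed }\theta.
\]
Here $\rho>0$, while $C\neq0$ and $E$ depend only on $\sigma$, $z_0$, $k$ and $\Delta$.
\end{lemma}

\begin{proof}
\emph{Small constants.} Add a level at the bottom of the circuit. Replace each input $y_i$ by the product of the $k$ new inputs $y_i,\lambda^2,\lambda,\dots,\lambda$, and each constant $c$ by the product of the $k$ new inputs $\lambda c,\lambda,\dots,\lambda$. Every old input is multiplied by $\lambda^k$. The output is homogeneous in the old inputs, so it is multiplied by some $\rho>0$. Since $f(0)=0$ and $f'(0)\neq0$, all constants now lie in $f([-1,1])$ if $\lambda>0$ is small. The new circuit has depth $L-1$.

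\emph{The graph.} To each gate $g$ we assign two sets of nodes, $V_g^+$ and $V_g^-$.
\begin{itemize}
\item In level $0$, each set is a single node. For the variable $y_i$, their attributes are $(a_i,0,0,0)$ and $(0,0,a_i,0)$. For a constant $f(x)$, with $|x|\leq1$, they are $(0,x,0,0)$ and $(0,0,0,x)$.
\item In the other levels, there is a node $(g,\tau)$ with zero attribute for each $\tau\in\{\pm1\}^k$. It belongs to $V_g^+$ or $V_g^-$ according to the sign of $\tau_1\cdots\tau_k$. It is joined to all the nodes of $V_{g'}^{\tau_i}$, for all $i$ and all $g'\in\Gamma_i(g)$.
\end{itemize}
Call this graph $G^*$. It has at most $2^kU+2kU\leq2^{k+1}U$ nodes. The required graph $G$ is obtained from $G^*$ by deleting $V^-_{\rm out}$, the negative set of the output gate.

\emph{The signals.} Put $\zeta_v^{(t)}=h_{v,1}^{(t)}-h_{v,2}^{(t)}$ and $\Phi(z)=f(z)-f(-z)$. Then $o=\sum_v\zeta_v^{(L)}$, and
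\[
\zeta_v^{(1)}=f(\theta x_{v,1}+x_{v,2})-f(\theta x_{v,3}+x_{v,4}),\qquad
\zeta_v^{(t)}=\Phi\Bigl(\eta\sum_{u\in\mathsf{ne}(v)}\zeta_u^{(t-1)}\Bigr)\quad(t\geq2).
\]
Edges join consecutive levels only. By induction on $t$, a node of level $j$ has signal $0$ at all times $1\leq t\leq j$. In particular, the deleted nodes have signal $0$ up to time $L-1$. So the remaining nodes have the same signals in $G$ and in $G^*$ up to time $L$.

Consider the map that swaps the two nodes of each input gate and sends $(g,\tau)$ to $(g,-\tau)$. Since $k$ is odd, it exchanges $V_g^+$ and $V_g^-$ for every $g$, and so it preserves the edges of $G^*$. It negates the signals at time $1$, and hence at all times, because $\Phi$ is odd. Therefore, in the readout on $G$, everything cancels except the contribution of $V_{\rm out}^+$.

For a gate $g$ of level $t$, let $Z_g$ be the sum of the signals of $V_g^+$ at time $t+1$. We have shown that $o=Z_{\rm out}$. In level $0$, $Z_g$ is the value of $g$ at $\by(\theta)$. For $t\geq1$, the neighbors in level $t+1$ have signal $0$ at time $t$. Hence $Z_g=\Psi(\eta X_1,\dots,\eta X_k)$, where $X_i=\sum_{g'\in\Gamma_i(g)}Z_{g'}$ and
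\[
\Psi(z)=\sum_{\tau_1\cdots\tau_k=1}\Phi(\tau\cdot z)=\sum_{\tau\in\{\pm1\}^k}\tau_1\cdots\tau_k\,f(\tau\cdot z).
\]
The function $\Psi$ is odd in each variable separately. Its Taylor expansion is thus
\[
\Psi(z)=\gamma z_1\cdots z_k+O(|z|^{k+1}),\qquad \gamma=2^k\sigma^{(k)}(z_0)\neq0 .
\]
By induction, each gate of level $t$ satisfies $Z_g=C_t\eta^{E_t}\bigl(g(\by(\theta))+O(\eta)\bigr)$, where $C_0=1$, $E_0=0$, $C_t=\gamma C_{t-1}^k$ and $E_t=k(E_{t-1}+1)$. Taking $t=L-1$ proves the lemma.
\end{proof}

\subsubsection*{Conclusion of the proof}
Each $R_i$ is a specialization of $F_m$ and has degree at most $m$. By (R6), it is a composition of at most $C_1\log m$ maps of degree at most $2$ between spaces of dimension at most $W=(mS(m))^{O(1)}$, where $C_1$ is an absolute constant.

Let $j\geq1$, and compose these maps in groups of $j$. Padding with identity maps, we obtain exactly $\Lambda$ maps of degree at most $2^j$, for any integer $\Lambda\geq(C_1\log m)/j$. Put $k=2^j+1$. Each map has at most $(W+1)^k$ terms, and each term is a constant times at most $k-1$ variables. Two levels of a $k$--layered circuit compute the map: the first forms the terms and the second adds them. Products are padded with the constant $1$, and constants are carried up from level $0$ by multiplying them by $1$. Keeping $k$ copies of each gate other than the output makes the sets $\Gamma_i(g)$ disjoint.

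Thus all the $R_i$ have $k$--layered circuits of the same depth $2\Lambda$, with $O(k\Lambda^2(W+1)^k)$ gates. Lemma \ref{lem:sim} gives graphs $G_1,\dots,G_m$ with
\[
L=2\Lambda+2,\qquad \log N=O\bigl(2^j\log(mS(m))+\log\Lambda\bigr).
\]
Take the $2^m$ values of $\theta$ from Lemma \ref{lem:explicit}, and then a sufficiently small $\eta\in(0,1]$. At each of these values, the output on $G_i$ has the sign of $C\,R_i(\by(\theta))$, with the same $C$ for all $i$. So the graphs are shattered, and all the weights lie in $[-1,1]$.

The first case of the theorem is $j=1$ and $\Lambda=\lceil C_1\log m\rceil$. The second is $j=\lceil(\log m)/r\rceil$ and $\Lambda=\lceil C_1r\rceil$, for which $2^j\leq2m^{1/r}$. \qed

\subsection{Proof of Corollary \ref{cor:barrier}}

We may take $c$ to be a positive integer, and we have $p=O(L)$.

Under the first hypothesis, the first case of Theorem \ref{th:reduction} gives $m=O_\varepsilon\bigl((\log m)^c(mS(m))^{\varepsilon}\bigr)$ for every $\varepsilon>0$. Under the second hypothesis, the second case with $r=2c$ gives $m=O_c\bigl(m^{1/2}\log^c(mS(m))\bigr)$. In either case $S(m)$ is not polynomially bounded. Since $(F_m)\in\VPS$, we get $\VPS\neq\mathsf{VP}_{\rm nb}$, and (R7) gives the stated alternative.

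Finally, a bound $O(pL\log(2Nd))$ and the first case of Theorem \ref{th:reduction} give $m=O\bigl(\log^2m\cdot\log(mS(m))\bigr)$, that is, $S(m)\geq2^{\Omega(m/\log^2m)}$. \qed

\end{document}
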